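# Timekeeping sets the cost of near-complete information harvesting from finite-state environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probe that sees only part of its environment can know no more about a hidden variable than a Bayesian observer of the whole accessible trajectory. We determine the dissipation needed to approach this limit. The environment is any irreducible finite Markov jump process satisfying a forgetting condition. The probe is any autonomous finite Markov system that does not act back on it, with no limit on size or speed. As the entropy production budget $\sigma$ grows, the smallest possible shortfall in information is $(v^2+o(1))/\sigma$, where $v$ is an explicit functional of the Bayesian filter. The constant $v$ is positive exactly when the timing of the accessible jumps is informative. If it vanishes, or if a periodic drive is supplied for free, the shortfall decays exponentially. A probe built with no knowledge of the hidden dynamics already achieves the order $1/\sigma$.

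---

A cell cannot read the identity of a ligand or the state of a distant pathway directly. It must infer them from the signals that reach it, and inference consumes free energy. Nicoletti and Busiello formulated this as a trade-off between dissipation and the information that a probe holds on hidden degrees of freedom. They optimized the coupling of a linear probe [1], and later, with Di Terlizzi, a chemical readout [2]. For general sensors, dissipation is bounded below in terms of information flows [3,4] or of the mutual information with a Markovian signal [5]. Sensors that form sufficient statistics must dissipate [6], and the performance of a given sensor can be computed for semi-Markov inputs [7]. Energy–accuracy bounds are also known for receptors estimating a constant concentration [8], and for the lag of a network with a given relaxation time [9]. These results leave open what the best of all probes pays to harvest nearly everything that the accessible trajectory reveals.

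In this Letter, we answer this question for finite-state environments with a forgetting property, and for autonomous probes without back-action. We prove a lower bound for all finite Markov probes and construct probes that match it to leading order, including the constant. When timing is informative, the whole leading cost is that of measuring time. Storing, updating and erasing the record are negligible in comparison. We then use this law to compare probes designed with and without knowledge of the hidden dynamics, and evaluate it for ligand discrimination.

Let the environment $Z_t$ be a stationary irreducible Markov jump process with finitely many states and generator $Q$. The accessible observable is a nonconstant function $X_t=x(Z_t)$. The states sharing a value $x$ form its *fiber*, and a maximal interval on which $X$ is constant is a *dwell*. The target $\eta_t$ takes finitely many values and is drawn from $Z_t$ through a fixed stochastic matrix $\Gamma$. It may be any function of the present state, or of the state a fixed time ahead.

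A *probe* $Y_t$ has finitely many states and jumps from $y$ to $y'$ at rate $k_{X_t}(y,y')$. We require that $k_x(y,y')>0$ if and only if $k_x(y',y)>0$, and that the joint process be irreducible. With stationary law $p$ and $k_B=1$, the probe adds the entropy production rate

$$\dot S=\sum_{x,\;y\ne y'}p(x,y)\,k_x(y,y')\ln\frac{k_x(y,y')}{k_x(y',y)} .\tag{1}$$

Its *deficit* is $\varepsilon=I_{\max}-I(Y_0;\eta_0)$, where $I_{\max}=I(X_{\le0};\eta_0)$. The Pareto front over all probes is

$$\varepsilon^*(\sigma)=\inf\{\varepsilon:\ \dot S\le\sigma\}.\tag{2}$$

To describe the Bayesian observer, split $Q$ into blocks $Q_{xx'}$ between fibers and put $A_x=Q_{xx}$. An observed path $\omega$ with values $x_1,\dots,x_k$ and durations $t_1,\dots,t_k>0$ has the transfer matrix

$$M_\omega=e^{t_1A_{x_1}}Q_{x_1x_2}e^{t_2A_{x_2}}\cdots e^{t_kA_{x_k}} .\tag{3}$$

For a row vector $\mu$, write $|\mu|$ for the sum of its entries and $[\mu]=\mu/|\mu|$. The belief $b_t=P(Z_t=\cdot\,|X_{\le t})$ obeys $b_t=[b_uM_{X[u,t]}]$ for $u<t$. The posterior of the target is $q_t=b_t\Gamma$. We assume the continuous-time form of Kaijser's forgetting condition [10]:

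**(F)** For some sequence $x_1,\dots,x_k$, the positive entries of $M_\omega$ form a nonempty product of a set of rows and a set of columns.

The durations do not affect this condition. It holds as soon as the states of one fiber communicate with each other inside that fiber. In particular, it holds whenever an autonomous irreducible hidden chain modulates the jump rates of $X$, which is the finite-state analog of the hierarchy in Ref. [1].

Now lengthen by $\theta$ the dwell that contains time $u$. The posterior at a later time $t$ becomes $q_t^\theta=[b_ue^{\theta A_{X_u}}M_{X[u,t]}]\Gamma$. Define

$$F(u,t)=\sum_\eta\frac{(\partial_\theta q_t^\theta(\eta))^2}{q_t(\eta)}\bigg|_{\theta=0},\qquad w^2=\mathbb E\Big[\int_0^\infty\!F(0,t)\,dt\,\Big|\,X_{\le0}\Big],\qquad v=\langle w\rangle,\tag{4}$$

where brackets denote stationary averages. Thus $w^2$ measures how much a timing error made now will corrupt all later posteriors.

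**Theorem 1.** *Under (F), $v$ is finite and*

$$\lim_{\sigma\to\infty}\sigma\,\varepsilon^*(\sigma)=v^2 .\tag{5}$$

All proofs are in the Supplemental Material. The constant can be understood as follows. A clock that saturates the thermodynamic uncertainty relation [11] while dissipating at rate $s$ gains timing variance at rate $2/s$. This produces a deficit $\langle w^2/s\rangle$. At fixed $\langle s\rangle=\sigma$, the best choice is $s\propto w$, which gives $v^2/\sigma$. The square of a mean speed appears for the same reason as in the theory of thermodynamic length [12].

The lower bound must also cover probes that contain no recognizable clock. We assign to each accessible state $(x,y)$ the belief that it induces. Stationarity forces these beliefs to follow the Bayesian flow on average, which requires a current. An exact identity shows that their fluctuations are paid for in lost information. A small deficit therefore requires a current with small fluctuations, and hence a large dissipation.

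The next result confirms that timekeeping is the only expensive operation.

**Theorem 2.** *Assume (F). There are constants $C,c>0$, depending on the environment and target, such that:*

*(a) $v=0$ if and only if $q_0$ is almost surely determined by the sequence of past values of $X$, without their durations. In that case $\varepsilon^*(\sigma)\le Ce^{-c\sigma}$.*

*(b) Whatever the value of $v$, a probe with time-periodic rates can keep its deficit below $Ce^{-c\sigma}$ at every phase, with period-averaged dissipation at most $\sigma$.*

Part (b) does not count the cost of generating the drive, as in the driven clocks of Ref. [13]. For $v>0$, a free drive lowers the cost of a deficit $\varepsilon$ from $v^2/\varepsilon$ to $O(\ln(1/\varepsilon))$.

A central concern of Ref. [1] is that a probe cannot be tuned using variables it does not see. For each $\delta>0$, our construction gives a single family of probes that depends only on the alphabet of $X$. In every environment satisfying (F), and for every target, its deficit tends to zero with

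$$\limsup\ \dot S\,\varepsilon\le\big(1+\delta\langle T_0^{-1/2}\rangle\big)\langle w^2\rangle<\infty,\tag{6}$$

where $T_0$ is the time since the last jump of $X$. For $v>0$, knowing the hidden dynamics is therefore worth at most the factor $\langle w^2\rangle/\langle w\rangle^2$ at leading order.

The choice of objective matters much more. Reference [1] compares the ideal functional $\lambda I(Y;\eta)-(1-\lambda)\dot S$ with the effective one $\lambda I(Y;X)-(1-\lambda)\dot S_{xy}$. Here $\dot S_{xy}$ is the entropy production computed from the fluxes between accessible states. Suppose that $v>0$ and that the environment has finite entropy production. Optimize each functional over all probes, to within $1-\lambda$. Then, as $\lambda\to1$,

$$\varepsilon_{\rm ideal}\sim v\sqrt{1-\lambda},\qquad \varepsilon_{\rm eff}\ge\frac{c}{\ln[1/(1-\lambda)]}.\tag{7}$$

In the linear family of Ref. [1], the effective functional can harvest more than the ideal one. Equation (7) rules this out in the present setting for $\lambda$ near one, because the effective functional pays for a copy of $X$ but not for a clock.

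A clock can also be shared. Take $N$ independent copies of an environment that has an internally communicating fiber. Their product satisfies (F), and Fisher informations add, so its constant obeys $v_N^2\le N\langle w^2\rangle$. For each fixed $N$, a deficit $\varepsilon\to0$ per copy thus costs at most $(\langle w^2\rangle+o(1))/\varepsilon$ in total. The leading cost stays bounded however many copies are monitored.

As an application, consider a receptor that binds two ligand species with stationary fluxes $c_1,c_2$ and releases them at rates $k_1,k_2$. The probe sees only whether the receptor is occupied, and the target is the full receptor state. Put $\rho_j(t)=c_je^{-k_jt}$ and $\rho=\rho_1+\rho_2$. At time $t$ after binding, the Fisher information in Eq. (4) is $(k_1-k_2)^2\rho_1\rho_2/\rho^2$, and unbinding erases any timing error. Hence

$$v=|k_1-k_2|\int_0^\infty\Big[\rho(t)\int_t^\infty\frac{\rho_1(u)\rho_2(u)}{\rho(u)}\,du\Big]^{1/2}dt .\tag{8}$$

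As $k_2\to k_1$, the ratio $v^2/[I_{\max}-I(X;\eta)]$ tends to $2(c_1+c_2)$. For similar ligands, retaining all but a small fraction $\alpha$ of the available information on ligand identity thus costs asymptotically $2k_B/\alpha$ per binding event.

In summary, we have found the high-information end of the Pareto front for finite-state environments satisfying (F), and traced its cost to timekeeping. The result is asymptotic, and the probes that attain it are large and fast. It does not cover diffusive observables or reciprocal couplings, such as the membrane models of Ref. [1]. Whether a similar law holds when the probe acts back on its environment remains open.

## Supplemental Material

Constants $C,c>0$ may change from line to line and never depend on the budget. We write $D(\cdot\|\cdot)$ for relative entropy, $\|\cdot\|$ for the $\ell^1$ norm of a vector, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The rate at which $X$ jumps from state $z$ is $\nu(z)$.

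### S1. Forgetting and decoding

For nonnegative vectors with the same support, let $d(\mu,\mu')=\max\ln(\mu'/\mu)-\min\ln(\mu'/\mu)$ be the Hilbert distance. Nonnegative matrices do not increase it. By Birkhoff's theorem, a standard tool in filtering [14], a positive matrix has an image of finite diameter $d_0$ and contracts $d$ by the factor $\tanh(d_0/4)$. Hoeffding's lemma gives $D([\mu]\|[\mu'])\le d(\mu,\mu')^2/8$.

A *good block* is a run of completed dwells that spells the sequence in (F), with all durations in $[1,2]$. Its matrix maps all vectors that it does not annihilate into a set of diameter at most $C$. It also contracts $d$ by a fixed factor $\kappa\in(0,1)$.

Number the dwells backward from time $0$. Dwell $0$ has age $T_0$, and dwell $i\ge1$ has duration $T_i$. Let $G_i$ be the largest number of disjoint good blocks among dwells $1,\dots,i-1$.

The time-reversed environment is finite and irreducible. From any state, it traverses a good block within a bounded number of dwells with probability bounded below. Its exit times from fibers have densities at most $Ce^{-cT}$. The strong Markov property therefore gives

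$$P(G_i\le ci)\le Ce^{-ci},\qquad P(T_i\in dT\mid\text{dwells }0,\dots,i-1)\le Ce^{-cT}dT .\tag{S1}$$

**Lemma 1.** *Let $\hat b$ be the filter run through dwells $n,\dots,0$ from a uniform prior on the first fiber, with the true values of $X$ but with durations $\hat T_i>0$. Put $\phi(t)=t+\ln t$. If $G_n\ge1$, then*

$$d(b_0,\hat b)\le C\kappa^{G_n}+C\sum_{i=0}^n\kappa^{G_i}\,|\phi(\hat T_i)-\phi(T_i)| .\tag{S2}$$

*Proof.* Each entry of $e^{tA_x}$ is either identically zero or positive for all $t>0$. A positive entry is analytic, so its logarithmic derivative is at most $C/t$ in modulus on $(0,1]$. For $t\ge1$, write $\partial_te^{tA}=e^{(t-1)A}Ae^A$. The entries of $Ae^A$ are bounded in modulus by those of $Ce^A$, so the logarithmic derivative is bounded. Changing a duration from $t$ to $t'$ thus moves a vector by at most $C|\phi(t')-\phi(t)|$ in $d$.

Now replace the prior, and then the durations one at a time, oldest first. Each change is followed only by unchanged dwells, whose good blocks contract it. ∎

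Given $Z_{-L}$ and $X_{[-L,t]}$, the hidden path after $-L$ is independent of the earlier past and of the probe's history. The resulting posterior of $Z_t$ is the filter started from the state $Z_{-L}$. By contraction, it converges to $b_t$ as $L\to\infty$. Hence

$$P(Z_t=\cdot\mid X_{\le t},Y_{\le t})=b_t .\tag{S3}$$

It follows that $0\le\varepsilon\le\langle D(q_0\|\hat q)\rangle$ for every decoder $\hat q=\hat q(Y_0)$. Suppose that an event $\mathcal E$ has probability at least $1-\delta\ge1/2$. Mixing $\hat q$ with weight $\delta$ of the uniform law gives

$$\varepsilon\le\langle D(q_0\|\hat q)\,1_{\mathcal E}\rangle+C\delta\ln(1/\delta).\tag{S4}$$

Equations (S3) and (S4) also hold for time-periodic rates.

### S2. Probes that attain the bound

A *profile* is a function $s(R,t)=\bar s(R,t)+\delta t^{-1/2}$ with $\delta>0$. Here $t$ is the age of the current dwell. The record $R$ lists the current value of $X$ and the values and durations of a fixed number of preceding dwells. The function $\bar s$ is continuous and lies between two positive constants. We write $s_u$ for the profile evaluated on the true past at time $u$, and $s$ for $s_0$ inside averages. Constants in this section may depend on the profile.

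**Proposition.** *For every profile, $\langle w^2/s\rangle$ is finite, and there are probes indexed by $\Omega\to\infty$ with*

$$\dot S\le(\langle s\rangle+o(1))\,\Omega,\qquad \varepsilon\le(\langle w^2/s\rangle+o(1))/\Omega .\tag{S5}$$

*They depend only on the profile, on $\Omega$, and on the alphabet of $X$.*

**Construction.** Set

$$n=\lceil\ln^2\Omega\rceil,\quad \tau=\Omega^{-3/4},\quad t_j=(j\tau)^2,\quad \ell_j=t_j-t_{j-1},\quad K=e^{\Omega^{1/8}} .$$

The probe stores a current value of $X$, the values and measured durations of $n$ preceding dwells, and a stopwatch. It is *matched* when its stored current value equals $X$.

While the probe is matched, the stopwatch runs through stages $j=1,2,\dots$, and reads $t_j$ during stage $j$. Stage $j$ is a walk on $N_j=\lceil\Omega^2s(R,t_j)\ell_j\rceil$ sites, where $R$ is the stored record. The forward rate is constant within the stage and is $e^{1/\Omega}$ times the backward rate. The first site is reflecting, and a forward step from the last site starts the next stage. The rates are scaled so that the stage has mean duration $\ell_j$. The stopwatch halts on entering the first stage with $t_j\ge\Omega$.

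While the probe is unmatched, the stopwatch is frozen and an *update* occurs at rate $K$. The update appends the stored value and the reading to the record, drops the oldest entry, stores the new value of $X$, and resets the stopwatch.

Updates and stage completions are one-way, so we add the reverse of each, at rate $1/K$ and under the same input. Finally, we keep any one connected component of the transition graph, which makes the joint process irreducible. The probe has $e^{O(\ln^3\Omega)}$ states, so the added reverses have total rate at most $K^{-1/2}$ from any state.

**The stopwatch.** Consider a stage with forward rate $\rho$, and put $a=1/\Omega$. The passage times from site $k$ to site $k+1$, for $k\ge0$, are independent. First-step analysis gives their means and variances:

$$\mu_k=\frac{1-e^{-(k+1)a}}{\rho(1-e^{-a})},\qquad u_k=\mu_k^2+e^{-a}(u_{k-1}+\mu_{k-1}^2),\qquad u_{-1}=\mu_{-1}=0 .$$

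Thus $\mu_k\le\mu_\infty$ and $u_k\le\mu_\infty^2\coth(a/2)$, and both ratios tend to one as $ka\to\infty$. Since $N_ja\ge c\Omega\tau\to\infty$, the duration of stage $j$ has variance

$$(2+o(1))\frac{\ell_j^2}{N_ja}=(2+o(1))\frac{\ell_j}{\Omega\,s(R,t_j)},\tag{S6}$$

uniformly in $j$ and $R$. The stopwatch rates lie between $c\Omega^3$ and $C\Omega^4$.

The passage time of a birth–death chain from its reflecting end is a sum of independent exponential variables [15]. The time $\Theta_j$ at which stage $j$ ends is therefore such a sum, with mean $t_j$. Its cumulants give

$$\|\Theta_j-t_j\|_p\le C_p(\operatorname{Var}\Theta_j)^{1/2}\le C_p\,t_j^{3/4}\,\Omega^{-1/2}.\tag{S7}$$

The first inequality also holds for each single stage.

**Lemma 2.** *Let $\hat T$ be the reading after the stopwatch has run for a time $T\le\Omega$, without added reverses.*

*(i) $\mathbb E|\phi(\hat T)-\phi(T)|^3\le\Omega^{-3/2}W_\Omega(T)$, where $W_\Omega$ does not depend on $R$, and $\sup_\Omega\int_0^\Omega W_\Omega(T)e^{-cT}dT<\infty$ for each $c>0$.*

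*(ii) If $T$ is fixed and the records converge to $R$, then $\sqrt\Omega(\hat T-T)$ converges in law to a centered Gaussian of variance $2\int_0^Tdt/s(R,t)$.*

*Proof.* Halting only brings the reading closer to $T$, and is irrelevant in (ii), so we ignore it. Then $\hat T>t_j$ exactly when $\Theta_j\le T$.

Put $r=\sqrt T$ and $\hat r=\hat T^{1/2}$, and let $u\ge2\tau$. If $\hat r>r+u$, then $\Theta_j\le T$ for the last grid point $j\tau\le r+u$, at which $t_j-T\ge uj\tau/2$. If $\hat r<r-u$, then $\Theta_j>T$ for the last grid point $j\tau<r-u$, at which $T-t_j\ge ur$. By Eq. (S7),

$$P(|\hat r-r|>u)\le C_p\Big(\frac{r+u}{\Omega u^2}\Big)^p\quad\text{for every }p .$$

Since $1/\Omega\le\tau$, this gives $\|\hat r-r\|_p\le C_p\chi$ with $\chi=\tau+\sqrt{r/\Omega}$. In particular, $\|\hat T-T\|_3\le C(1+r)^2/\sqrt\Omega$.

For the logarithm, recall that $\hat r\ge\tau$. If $r<\tau$, then

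$$\mathbb E|\ln(\hat r/r)|^3\le C\big(1+\ln^3(\tau/r)\big).$$

If $r\ge\tau$, split according to whether $\hat r\ge r/2$, and use $\chi/r\le2\sqrt{\tau/r}$:

$$\mathbb E|\ln(\hat r/r)|^3\le C(\chi/r)^3+C(\chi/r)^4\ln^3(r/\tau)\le C(\chi/r)^3 .$$

Integrating these bounds against $2re^{-cr^2}dr$ gives $O(\tau^2+\Omega^{-3/2})=O(\Omega^{-3/2})$. This proves (i).

For (ii), $P(\hat T\le T+u/\sqrt\Omega)=P(\Theta_j>T)$, where $t_j=T+u/\sqrt\Omega+O(\tau)$. Now apply Eq. (S6) and Lyapunov's central limit theorem. ∎

**The deficit.** At time $-\Omega$, start an *ideal* copy from the state of the stationary probe. It updates instantly and has no added reverses. Drive both copies with the same environment and the same stopwatch jumps. They agree at time $0$ unless one of the following occurs:

- an added reverse fires;
- $X$ or the ideal stopwatch jumps while the real probe is unmatched;
- the real probe is unmatched at time $0$.

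These events have total probability at most $\Omega^CK^{-1/2}$.

Let $\mathcal E$ be the event that dwell $n$ began after $-\Omega$ and that $G_n\ge1$. By Eq. (S1), its complement has probability smaller than any power of $1/\Omega$. By Eq. (S4), it therefore suffices to study the ideal copy on $\mathcal E$, with decoder $\hat q=\hat b\Gamma$.

Decompose $U=\ln(\hat q/q_0)$ into the successive replacements in the proof of Lemma 1, and multiply by $\sqrt\Omega$. By Eq. (S1) and Lemma 2(i), the term from dwell $i$ has oscillation at most $Ce^{-ci}$ in $L^3$. The term from the prior tends to zero in $L^3$.

Condition on the environment path, and apply Lemma 2(ii) successively to any fixed finite set of recent dwells, oldest first. The stored records converge in probability to the true ones. The errors $\sqrt\Omega(\hat T_i-T_i)$ therefore converge jointly to independent centered Gaussians $\xi_i$, with variances $2\int_{\text{dwell }i}du/s_u$.

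The argument of Lemma 1 also shows that the perturbed belief at the start of each fixed dwell converges in probability to the true one. Linearizing finitely many terms, and using the $L^3$ bound for the rest, gives

$$\sqrt\Omega\,U\ \Longrightarrow\ \sum_{i\ge0}\xi_i\,\partial_{T_i}\ln q_0 ,$$

jointly with the environment path.

As $U\to0$, we have $D(q_0\|\hat q)=\tfrac12\operatorname{Var}_{q_0}(U)(1+o(1))$. Moreover, $\Omega D(q_0\|\hat q)\le\Omega\,d(q_0,\hat q)^2/8$ is bounded in $L^{3/2}$. Its mean thus converges to the finite limit

$$\lim\Omega\,\langle D(q_0\|\hat q)1_{\mathcal E}\rangle=\Big\langle\int_{-\infty}^0\frac{F(u,0)}{s_u}\,du\Big\rangle=\langle w^2/s\rangle .\tag{S8}$$

The last equality follows by shifting time by $-u$.

**The dissipation.** Let $\Phi(y)$ be $1/\Omega$ times the number of sites by which the stopwatch has advanced from its reset position. Then $\Phi\le C\Omega^2$. The contribution to Eq. (1) of steps within stages equals the rate at which these steps increase $\langle\Phi\rangle$.

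Stage completions also increase $\Phi$, updates reset it to zero, and added reverses change its mean at rate $o(1)$. For a fixed $y$, the flux of updates out of $y$ is at most the flux into unmatched states with that $y$. The latter comes from jumps of $X$ and from added reverses. By stationarity, steps within stages thus contribute at most $\langle\nu(Z_0)\Phi(Y_0)\rangle+o(1)$.

For the ideal copy,

$$\Phi/\Omega\le(1+o(1))\sum_{t_j\le\hat T_0}s(R,t_j)\,\ell_j .$$

This sum is at most $C(1+\hat T_0)$, so it is uniformly integrable on $\mathcal E$. It converges in probability to $\Psi=\int_{-T_0}^0s_u\,du$. The process $\Psi$ grows at rate $s$ and is reset at rate $\nu(Z)$, so $\langle\nu\Psi\rangle=\langle s\rangle$. These steps therefore cost at most $(\langle s\rangle+o(1))\Omega$.

The same balance, applied to the stage index, shows that stage completions have flux $O(1/\tau)$. Updates have flux $O(1)$. Each of these transitions costs at most $2\ln K$, for a total of $O(\Omega^{7/8})$. The added reverses contribute negative terms to Eq. (1). This proves the Proposition. ∎

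**Choice of profile.** The Cauchy–Schwarz inequality gives $v^2\le\langle s\rangle\langle w^2/s\rangle<\infty$. Bounded continuous functions of finitely many dwells are dense in $L^1$. We may thus choose functions $\bar s\ge\delta$ that converge to $w+\delta$ in $L^1$ and almost surely.

Along this sequence, $\langle s\rangle\to v+O(\delta)$. Dominated convergence gives $\lim\langle w^2/s\rangle\le v$, since $w^2/(\delta+\delta T_0^{-1/2})$ is integrable by the Proposition. Letting $\delta\to0$ yields

$$\limsup_{\sigma\to\infty}\sigma\varepsilon^*(\sigma)\le v^2 .$$

### S3. The lower bound for all probes

Let $\varepsilon_Z$ be the deficit of a probe when the target is the whole state $Z$. Fix $\beta>0$ and $L\ge1$, and let $E$ be any positive number with $E\ge\varepsilon+\beta\varepsilon_Z$. The weight $\beta$ makes the metric below nondegenerate, and will be removed at the end. Constants may depend on $\beta$ and $L$, but not on the probe.

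**Beliefs of the probe.** For an accessible state $a=(x,y)$, let $p_a$ be its probability and $m_a=P(Z=\cdot\,|a)$. By irreducibility, $m_a$ is strictly positive on its fiber. Each move $a'\to a$ has a flux $J_{a'a}$ and an incoming belief $m_{a'a}$:

- for a move $(x,y')\to(x,y)$ of $Y$, these are $p_{a'}k_x(y',y)$ and $m_{a'}$;
- for a move $(x',y)\to(x,y)$ of $X$, they are $p_{a'}|m_{a'}Q_{x'x}|$ and $[m_{a'}Q_{x'x}]$.

The stationary master equation reads

$$p_am_aA_x+\sum_{a'}J_{a'a}m_{a'a}-m_a\sum_{Y\text{-moves }a\to a'}J_{aa'}=0 .\tag{S9}$$

Let $f(m)=mA_x-|mA_x|\,m$ be the Bayesian drift during a dwell. Subtracting from Eq. (S9) the sum of its entries times $m_a$ gives

$$p_af(m_a)=\sum_{a'}J_{a'a}\Delta_{a'a},\qquad\Delta_{a'a}=m_a-m_{a'a}.\tag{S10}$$

We also need the second law for a subsystem [4]. Stationarity of $\langle\ln p(y|z)\rangle$ shows that $\dot S$ is the sum of

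$$\sum_{z,y,y'}p(z,y)k_x(y,y')\ln\frac{p(z,y)k_x(y,y')}{p(z,y')k_x(y',y)}$$

and the nonnegative term $\sum_{z\ne z'}p(z)Q_{zz'}D(p(\cdot|z)\|p(\cdot|z'))$. The log-sum inequality and $(J-J')\ln(J/J')\ge2(J-J')^2/(J+J')$ then give

$$\dot S\ge2\sum_{\{a,a'\}}\frac{(J_{a'a}-J_{aa'})^2}{J_{a'a}+J_{aa'}},\tag{S11}$$

where the sum runs over unordered pairs joined by a move of $Y$.

**The information lost in each move.** We use a concave value function of the kind familiar from partially observed control [16]. For $\mu\ge0$ on the fiber of $x$, set

$$h_0(\mu)=|\mu|\big\{H([\mu]\Gamma)+\beta H([\mu])\big\},\qquad h_t(\mu)=\int h_0(\mu M_\omega)\,d\omega,\qquad V=\int_0^Lh_t\,dt .$$

Here $H$ is the Shannon entropy and $h_0(0)=0$. The measure $d\omega$ sums over the values, and integrates over the jump times, of paths of length $t$ that start at $x$. The series in the number of jumps converges locally uniformly, so $h_t(\mu)$ is jointly continuous.

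For positive $\mu$, define

$$\alpha(\mu)_z=-\int_0^L\!dt\int\! d\omega\Big\{\sum_\eta(M_\omega\Gamma)_{z\eta}\ln[\mu M_\omega\Gamma]_\eta+\beta\sum_{z'}(M_\omega)_{zz'}\ln[\mu M_\omega]_{z'}\Big\}.$$

Its entries are nonnegative and $\mu\cdot\alpha(\mu)=V(\mu)$, so they are finite. They are Lipschitz in $\mu$ with respect to $d$. For probability vectors $m'$ and $m>0$,

$$B(m',m)=m'\cdot\alpha(m)-V(m')$$

is an integral of relative entropies, and hence nonnegative. Thus $\alpha$ is a continuous supergradient of the homogeneous function $V$, so it is its gradient.

Splitting paths at their first jump gives

$$h_{t+u}(m)=h_t(me^{uA_x})+\sum_{x'\ne x}\int_0^uh_{t+u-r}(me^{rA_x}Q_{xx'})\,dr .$$

Integrate over $t\in[0,L]$ and differentiate at $u=0$:

$$h_L(m)-h_0(m)=mA_x\cdot\alpha(m)+\sum_{x'\ne x}V(mQ_{xx'}) .$$

Now pair Eq. (S9) with $\alpha(m_a)$, sum over $a$, and use this formula. The result is the exact identity

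$$\sum_{a',a}J_{a'a}B(m_{a'a},m_a)=\sum_ap_a\big[h_0(m_a)-h_L(m_a)\big].\tag{S12}$$

The right side is $H(\eta_0|X_0,Y_0)-H(\eta_L|X_{[0,L]},Y_0)$, plus $\beta$ times the same expression for $Z$. The first entropy is at most $H(\eta_0|Y_0)$. By Eq. (S3), the second is at least $\langle H(q_0)\rangle$. The same bounds apply to $Z$, so

$$\sum J B\le E .\tag{S13}$$

**A metric on beliefs.** For a nonnegative vector $\mu$, let

$$g(\mu;\Delta)=\sum_j\frac{(\Delta_j-|\Delta|\,\mu_j/|\mu|)^2}{\mu_j},$$

where $|\Delta|$ is the signed sum. We use $0/0=0$ and $c/0=\infty$ for $c>0$, and we set $g=0$ if $\mu=0$. For $|\Delta|=0$, define

$$\mathcal N(m,\Delta)^2=\int_0^L\!dt\int\! d\omega\,\big\{g(mM_\omega\Gamma;\Delta M_\omega\Gamma)+\beta\,g(mM_\omega;\Delta M_\omega)\big\}.$$

In $\Delta$, this is a seminorm that may take the value $\infty$. By Fatou's lemma, it is jointly lower semicontinuous, including on the boundary of the simplex. Taylor's formula, applied path by path, gives

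$$B(m+\Delta,m)=\int_0^1(1-u)\,\mathcal N(m+u\Delta,\Delta)^2\,du .\tag{S14}$$

Next keep only the $\beta$ term, the path without jumps, and $t\le1$. By the Cauchy–Schwarz inequality, the corresponding $g$ is at least $\|(\Delta-\gamma m)e^{tA_x}\|^2$ for some real $\gamma$. The matrix $e^{tA_x}$ has a bounded inverse. Also $\|\Delta\|\le2\|\Delta-\gamma m\|$, because $|\Delta|=0$ and $|m|=1$. Together with Eqs. (S13) and (S14), this gives

$$\mathcal N(m,\Delta)\ge c\|\Delta\|,\qquad \sum J\|\Delta\|^2\le CE .\tag{S15}$$

Finally, Eq. (4) shows that $\mathcal N(b_0,f(b_0))^2\ge\mathbb E[\int_0^LF(0,t)dt\,|X_{\le0}]$. We may assume $v>0$. Given $0<v'<v$, monotone convergence lets us fix $L$ so that $\langle\mathcal N(b_0,f(b_0))\rangle>v'$.

**Lemma 3.** *There is a smooth covector field $\psi$ on the closed simplices of the fibers such that $\psi(m)\cdot\Delta\le\mathcal N(m,\Delta)$ whenever $|\Delta|=0$, and $\langle\psi(b_0)\cdot f(b_0)\rangle>v'$.*

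*Proof.* A nonnegative lower semicontinuous function is an increasing limit of continuous ones. There is thus a continuous function $u(m)<\mathcal N(m,f(m))$ with $\langle u(b_0)\rangle>v'$.

At each $m$, the function $\mathcal N(m,\cdot)$ is the supremum of its linear minorants. Choose such a minorant and shrink it slightly, to obtain $\xi$ with $\xi\cdot f(m)>u(m)$ and $\xi\cdot\Delta<\mathcal N(m,\Delta)$ for every unit $\Delta$. Strictness uses Eq. (S15). By lower semicontinuity and compactness of the unit sphere, both inequalities persist near $m$. A finite smooth partition of unity combines these covectors into $\psi$. ∎

**The current bound.** Pair Eq. (S10) with $\psi(m_a)$ and sum over $a$. By Eq. (S3), $\langle D(b_0\|m_{(X_0,Y_0)})\rangle\le\varepsilon_Z$. Since $\psi\cdot f$ is Lipschitz, Pinsker's inequality gives

$$v'-C\sqrt E\le\sum_{a',a}J_{a'a}\,\psi(m_a)\cdot\Delta_{a'a}.$$

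Moves of $X$ have total flux at most $\max\nu$, so by Eq. (S15) they contribute at most $C\sqrt E$. Moves of $Y$ with $\|\Delta\|>\sqrt E$ contribute at most $C\sum J\|\Delta\|^2/\sqrt E\le C\sqrt E$.

For the remaining moves, replace $\psi(m_a)\cdot\Delta_{a'a}$ by the antisymmetric quantity

$$e_{a'a}=\tfrac12\big[\psi(m_a)+\psi(m_{a'})\big]\cdot(m_a-m_{a'}).$$

The total error is at most $CE$. At every point $m$ between $m_a$ and $m_{a'}$, the modulus of $e_{a'a}$ is at most

$$\mathcal N(m,\Delta)+C\|\Delta\|^2\le(1+C\sqrt E)\,\mathcal N(m,\Delta).$$

Equation (S14) then gives $e_{a'a}^2\le2(1+C\sqrt E)^2B(m_{a'},m_a)$.

As in Ref. [17], antisymmetry, the Cauchy–Schwarz inequality and Eq. (S11) give $(\sum Je)^2\le\frac12\dot S\sum Je^2$. Using Eq. (S13), every probe satisfies, for $E\le1$,

$$v'\le(1+C\sqrt E)\sqrt{\dot S E}+C\sqrt E .\tag{S16}$$

**Removing $\beta$.** Take probes with $\dot S\le\sigma\to\infty$ and $\sigma\varepsilon$ bounded, and fix $\delta>0$. Apply the Proposition to the target $Z$, with a fixed profile. It supplies an auxiliary probe with dissipation at most $\delta\sigma$ and with $\varepsilon_Z\le C_0/(\delta\sigma)$ for large $\sigma$. Here $C_0$ depends only on the environment.

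Run the two probes side by side. Their dissipations add, and each deficit of the pair is no larger than that of either member. Equation (S16) for the pair gives

$$v'^2\le(1+\delta)\big(\liminf\sigma\varepsilon+\beta C_0/\delta\big).$$

Let $v'\to v$, then $\beta\to0$, then $\delta\to0$. This proves $\liminf\sigma\varepsilon^*(\sigma)\ge v^2$ and completes the proof of Theorem 1. ∎

### S4. The exponential regimes

Let $F_i$ be the value of $F(u,0)$ for $u$ in dwell $i$. Shifting time as in Eq. (S8) gives

$$\langle w^2\rangle=\sum_{i\ge0}\langle T_iF_i\rangle .\tag{S17}$$

*Proof of Theorem 2(a).* Condition on the observed past as seen from the start of dwell $n$, and on the values of dwells $n,\dots,0$. Let $\mu$ be the belief at that start. The durations then have a density proportional to $|\mu M_\omega|$, which is positive on $(0,\infty)^{n+1}$. The posterior $q_0=[\mu M_\omega]\Gamma$ is smooth in them.

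By Eq. (S17), $v=0$ if and only if this function is almost surely constant for every $n$. That holds if $q_0$ depends only on the values. Conversely, suppose it holds. We may then set all $n+1$ durations to $1$ without changing $q_0$, and good blocks remain good. The decoder with a uniform prior and unit durations therefore satisfies $d(q_0,\hat q)\le C\kappa^{G_n}$ when $G_n\ge1$. Letting $n\to\infty$ shows that $q_0$ depends only on the values.

Now use a probe that stores only the last $n+1$ values. Updates occur at rate $e^{3n}$ and their reverses at rate $e^{-3n}$. The flux of updates is $O(1)$, so $\dot S\le Cn$.

By Eq. (S1), there is a constant $C_1$ such that the last $n+1$ jumps lie in $[-C_1n,0]$, except with probability $Ce^{-cn}$. With a similar exceptional probability, no reverse fires in this window, and each update precedes both the next jump and time $0$. The stored values are then correct. Equations (S1) and (S4) give $\varepsilon\le Ce^{-cn}$, and we take $n$ proportional to $\sigma$. ∎

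*Proof of Theorem 2(b).* Use the same register with a drive of period $2C_1n$. Divide the period into equal cells of length between $e^{-n}/2$ and $e^{-n}$. Each update now stores the label of the current cell along with the new value. A state has $O(ne^n)$ predecessors, so the reverses have total rate $O(ne^{-2n})$. Again $\dot S\le Cn$.

Except with probability $Ce^{-cn}$, the events used above hold, every update in the window follows its jump within $e^{-n}$, and $T_i\ge e^{-n/2}$ for all $i\le n$. At any given phase, the labels then determine each $T_i$ to within $Ce^{-n}$. Hence $|\phi(\hat T_i)-\phi(T_i)|\le Ce^{-n/2}$. Equations (S1), (S2) and (S4) give $\varepsilon\le Ce^{-cn}$. ∎

### S5. Blind probes and the effective functional

*Proof of Eq. (6).* Apply the Proposition with $s=1+\delta t^{-1/2}$. It remains to show that the sum in Eq. (S17) is finite.

The proof of Lemma 1 gives $F_i\le C\kappa^{2G_i}(1+1/T_i)^2$. By Eq. (S1), the event $T_i\ge e^{-i}$ contributes at most $C(1+i)e^{-ci}$.

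On the event $T_i<e^{-i}$, consider the entry of $e^{T_iA}$ that joins the states of $Z$ at the two ends of dwell $i$. Let $\zeta$ be its logarithmic derivative. Then $\partial_{T_i}\ln q_0$ is a centered conditional expectation of $\zeta$, so $F_i\le\mathbb E[\zeta^2|X_{\le0}]$.

If the two states coincide, $\zeta^2\le C$. Otherwise $\zeta^2\le C/T_i^2$. This second case requires a hidden jump within the dwell, so on it $T_i$ has density at most $CT$. The total contribution is at most $Ce^{-i}$, which is summable. ∎

*Proof of Eq. (7).* By definition, $\dot S_{xy}=\sum J_{a'a}\ln(J_{a'a}/J_{aa'})$, summed over all accessible moves. By stationarity, the fluxes inside the logarithm may be replaced by the corresponding rates. Moves of $Y$ then give $\dot S$. Moves of $X$ have rates at most $\max\nu$, so their sum is at least $-C$. The log-sum inequality bounds $\dot S_{xy}$ by the total entropy production. Hence, for every probe,

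$$\dot S-C\le\dot S_{xy}\le\dot S+\dot S_{\rm env}.$$

Put $\gamma=(1-\lambda)/\lambda$. The ideal problem minimizes $\varepsilon+\gamma\dot S$. By Theorem 1, its infimum is $(2v+o(1))\sqrt\gamma$, and near-optimal probes obey $\varepsilon\dot S\ge v^2-o(1)$. Together these force $\varepsilon\sim v\sqrt\gamma$.

The effective problem minimizes $H(X|Y)+\gamma\dot S_{xy}$. By Theorem 2(a) with target $X$, its infimum is $O(\gamma\ln(1/\gamma))$. Near-optimal probes therefore have $\dot S=O(\ln(1/\gamma))$, and Theorem 1 gives $\varepsilon\ge c/\ln(1/\gamma)$. ∎
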